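# Second-order descent for bilinear matrix inequalities: polynomial complexity at bounded degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the maximum eigenvalue $f$ of a bilinear or quadratic $m\times m$ matrix function of $n$ variables, assuming a compact initial level set. Thevenet, Noll and Apkarian proved that accumulation points of $\epsilon$-enlarged descent are critical. We give a descent method whose whole sequence converges to a point $x^*$ with $f(x^*+h)\ge f(x^*)-\sigma|h|^3$ for all $h$. The limit therefore satisfies the second-order necessary condition on the entire critical cone, without transversality or strict complementarity. The inequality is reached up to an error $\zeta$ in $(1+\Delta)m^{O(1)}(n\kappa/\zeta)^{O(d)}$ real-number operations. Here $\Delta$ is the initial gap in value, $\kappa$ bounds the data, the conditioning and the eigenvalue multiplicity, $\sigma=\kappa^{O(1)}$, and $d$ measures the failure of the two regularity conditions. For Turing machines, an exponent linear in $d$ is necessary under the exponential time hypothesis. Replacing $|h|^3$ by a higher power makes the problem NP-hard already for bounded $d$.

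**Keywords:** Bilinear matrix inequality (BMI); Eigenvalue optimization; Second-order optimality; Degeneracy; Complexity.

## 1 Introduction

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with a fixed block diagonal pattern, possibly a single block. We study operators

$$\mathcal B(x)=A_0+\sum_{i=1}^nA_ix_i+\sum_{1\le i\le j\le n}B_{ij}x_ix_j,\qquad A_i,B_{ij}\in\mathbb S,\tag{1}$$

which are bilinear when all $B_{ii}$ vanish. With $f=\lambda_1\circ\mathcal B$, BMI feasibility and BMI optimization lead to the programs

$$\text{minimize } f(x),\quad x\in\mathbb R^n,\tag{2}$$

$$\text{minimize } c^\top x\quad\text{subject to } f(x)\le0.\tag{3}$$

Thevenet, Noll and Apkarian [24], building on [7, 17, 20], solve (2) through tangent programs formed from the leading eigenvectors. Their Theorem 3.6 states that every accumulation point is critical if the initial level set is compact. A critical point may be a saddle. For example,

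$$f(x)=\max\{-x_1x_2,\,-x_1,\,-x_2,\,x_1-1,\,x_2-1\}$$

is critical at $0$, although $f(t,t)=-t^2$ for small $t>0$. The *weak* second-order condition does not detect this. It tests only the largest subspace in the cone of critical directions, which here is $\{0\}$.

The second-order results for nonlinear semidefinite programming closest to ours concern this weak condition. Arahata, Okuno and Takeda [1] reach it, under constraint qualifications, by an interior-point method. They obtain the full condition under strict complementarity. Related sequential conditions and algorithms appear in [13, 25].

Testing the full condition is NP-hard even for linear constraints [18]. For such constraints, the methods of [3, 19] reach it at a cost exponential in the number of constraints; see also [26] on constrained cubic regularization. The evaluation bounds of [6] cover composite functions, but require global minimization of Taylor models, and for (1) the second-order Taylor model is $f$ itself.

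Our main result, Theorem 3.4, keeps the compactness hypothesis of [24] and, for a modified method, strengthens the conclusion in three ways.

- The whole sequence of iterates converges, with finite length.
- The limit admits a cubic minorant, and hence satisfies the full second-order condition.
- The total work to reach a given accuracy is polynomial when a *degeneracy index* $d$ is bounded. Neither the matrix size nor the eigenvalue multiplicity enters the exponent.

The index is computed at a resolution $\epsilon$, and the constants depend polynomially on $1/\epsilon$. If all critical points in the level set are transversal and strictly complementary, then $d=1$ for small $\epsilon$. To our knowledge, a complexity bound of this kind is new for matrix inequalities.

The method combines cubic regularization [16], second-order corrections [10] and a factorized slack matrix (compare [8]). The main new step reduces the nonconvex tangent program, up to third-order errors, to polynomially many programs in only $O(d)$ quadratic functions when $d$ is fixed. These are solved by the algorithm of Grigoriev and Pasechnik [11].

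Section 2 introduces the local model and the degeneracy index. Sections 3 and 4 treat programs (2) and (3). Section 5 proves the lower bounds.

### Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $X\bullet Y=\operatorname{Tr}(XY)$. The quadratic part of (1) is $\mathcal B_2$, so $\mathcal B(x+h)=\mathcal B(x)+\mathcal B'(x)h+\mathcal B_2(h)$. Clarke's subdifferential is $\partial f$. Eigenvectors are always chosen block by block.

Upper bounds count operations on real numbers. An eigenvalue decomposition of order $N$, or the real roots of a polynomial of degree $N$, costs $N^{O(1)}$. We do not analyse rounding errors.

## 2 Second-order critical points

### 2.1 *A reduced quadratic model*

Fix $x$ and $\epsilon\in[0,1]$. Let $r=r_\epsilon(x)$ be the number of eigenvalues of $\mathcal B(x)$ in $[f(x)-\epsilon,f(x)]$. Let the columns of $Q$ be corresponding orthonormal eigenvectors, and let $Q_\perp$ contain the others. Put

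$$\Lambda=Q^\top\mathcal B(x)Q-f(x)I,\qquad \Gamma=f(x)I-Q_\perp^\top\mathcal B(x)Q_\perp,$$

$$\mathcal Dh=Q^\top[\mathcal B'(x)h]Q,\qquad \mathcal Eh=Q_\perp^\top[\mathcal B'(x)h]Q.$$

Then $\lambda_1(\Lambda)=0$, $\|\Lambda\|\le\epsilon$ and $\Gamma\succ\epsilon I$. The model is

$$M(h)=\Lambda+\mathcal Dh+\mathcal H(h),\qquad \mathcal H(h)=Q^\top\mathcal B_2(h)Q+(\mathcal Eh)^\top\Gamma^{-1}\mathcal Eh.$$

It takes values in the block diagonal space $\mathbb S_x=Q^\top\mathbb SQ$. Its curvature term is classical [20, 23]. With

$$\mathcal C=\{Y\in\mathbb S_x:Y\succeq0,\ \operatorname{Tr}Y=1\},$$

the $\epsilon$-enlarged subdifferential is $\delta_\epsilon f(x)=\mathcal D^\star\mathcal C$.

For $\epsilon>0$, let $\kappa\ge2$ satisfy

$$r\le\kappa,\qquad 1/\epsilon\le\kappa,\qquad \|\mathcal B'(x)h\|\le\kappa|h|,\qquad\|\mathcal B_2(h)\|\le\kappa|h|^2\quad\text{for all }h.\tag{4}$$

The symbol $O_\kappa(t)$ denotes a quantity of norm at most $\kappa^{p}t$, where $p$ is an absolute constant.

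**LEMMA 2.1** *If $\epsilon>0$, then $f(x+h)-f(x)=\lambda_1(M(h))+O_\kappa(|h|^3)$ for all $h\in\mathbb R^n$.*

*Proof* Put $s=f(x+h)-f(x)$ and $E=\mathcal B(x+h)-\mathcal B(x)$. Write $E_{ij}$ for the blocks of $E$ in the basis $(Q,Q_\perp)$. If $r=m$, the model is exact, so assume $r<m$.

For $|h|\le1/(8\kappa^2)$ we have $|s|\le\|E\|\le2\kappa|h|\le\epsilon/4$. The matrix $f(x+h)I-\mathcal B(x+h)$ is positive semidefinite and singular, and its lower block satisfies $\Gamma+sI-E_{22}\succeq\frac\epsilon2I$. Its Schur complement is therefore positive semidefinite and singular, which means

$$s=\lambda_1\big(\Lambda+E_{11}+E_{21}^\top(\Gamma+sI-E_{22})^{-1}E_{21}\big).$$

The inverse equals $\Gamma^{-1}+O_\kappa(|h|)$, and $E_{21}=\mathcal Eh+O_\kappa(|h|^2)$. So the matrix in parentheses is $M(h)+O_\kappa(|h|^3)$.

For $|h|>1/(8\kappa^2)$, both $s$ and $\lambda_1(M(h))$ are $O_\kappa(|h|+|h|^2)=O_\kappa(|h|^3)$. □

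We measure optimality by

$$\chi_\sigma(x)=\max_{h\in\mathbb R^n}\{f(x)-f(x+h)-\sigma|h|^3\}\ge0,\qquad\sigma>0.$$

Since $f(x+h)\ge f(x)-\|\mathcal B'(x)h\|-\|\mathcal B_2(h)\|$, the maximum can be restricted to a bounded set, locally uniformly in $x$. Hence $\chi_\sigma$ is finite and continuous.

**PROPOSITION 2.2** *Suppose $\chi_\sigma(x)=0$, and take $\epsilon=0$. Then $0\in\partial f(x)$, and*

$$\max\{Y\bullet\mathcal H(h):Y\in\mathcal C,\ \mathcal D^\star Y=0\}\ge0\qquad\text{whenever }\mathcal Dh\preceq0.\tag{5}$$

*Proof* Apply Lemma 2.1 with a positive $\epsilon$ below the first eigenvalue gap. This leaves the model unchanged, with $\Lambda=0$. If $\mathcal Dh\preceq0$ and $w\in\mathbb R^n$, then as $t\downarrow0$,

$$-O(t^3)\le f(x+th+t^2w)-f(x)\le t^2\lambda_1(\mathcal Dw+\mathcal H(h))+O(t^3).$$

Thus $\inf_w\max_{Y\in\mathcal C}Y\bullet(\mathcal Dw+\mathcal H(h))\ge0$. As $\mathcal C$ is compact and convex, the minimax theorem gives (5). In particular, for $h=0$ the set in (5) is nonempty, so $0\in\partial f(x)$. □

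Condition (5) is the full second-order necessary condition. Its strict form, for $h\neq0$, characterizes quadratic growth [5].

### 2.2 *The degeneracy index*

Let $\mathcal N\subset\mathbb S_x$ be spanned by the eigenvectors of $\mathcal D\mathcal D^\star$ with eigenvalues at most $\epsilon^2$. Let

$$\mathcal Y=\{Y\in\mathcal C:|\mathcal D^\star Y|\le\epsilon\}$$

be the set of approximate multipliers. For $Y\in\mathcal C$, let $\mathcal T(Y)$ be the space of all $S\in\mathbb S_x$ whose range lies in the span of the eigenvectors of $Y$ with eigenvalues at most $\epsilon$.

**Definition 2.1** The *$\epsilon$-degeneracy* of $x$ is

$$d_\epsilon(x)=\dim\mathcal N+\max_{Y\in\mathcal Y}\dim\mathcal T(Y)$$

if $\mathcal Y\ne\emptyset$, and $d_\epsilon(x)=0$ otherwise.

We always have $d_\epsilon(x)\le r(r+1)$, but the index can be much smaller. Indeed, $d_0(x)=0$ at noncritical points. At a critical point, $d_0(x)=1$ exactly when $\ker\mathcal D^\star$ is one-dimensional and the multiplier is positive definite. These are the transversality and strict complementarity conditions, and they allow multiplicities of order $\sqrt n$ in a single block.

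**LEMMA 2.3** *If $\Omega$ is compact, then $\max_\Omega d_\epsilon\le\max_\Omega d_0$ for all sufficiently small $\epsilon>0$.*

*Proof* Otherwise there are $\epsilon_j\to0$ and $x_j\to\bar x$ in $\Omega$ with $d_{\epsilon_j}(x_j)>d_0(\bar x)$. Let $Y_j$ attain the maximum in Definition 2.1. Along a subsequence, all block sizes and dimensions are constant, and $Q_j$, $Y_j$, $\mathcal N_j$, $\mathcal T(Y_j)$ converge to limits $\bar Q$, $\bar Y$, $\bar{\mathcal N}$, $\bar{\mathcal T}$.

Let $Q$ and $\mathcal D$ belong to $\bar x$ with $\epsilon=0$. Then $\bar Q=QR$, where $R$ has orthonormal columns and respects the blocks. The map $\iota(Y)=RYR^\top$ is an isometry into $\mathbb S_{\bar x}$. Passing to the limit gives

$$\mathcal D^\star\iota(\bar Y)=0,\qquad \iota(\bar{\mathcal N})\subset\ker\mathcal D^\star,\qquad \iota(\bar Y)\iota(S)=0\quad(S\in\bar{\mathcal T}).$$

Hence $d_0(\bar x)\ge\dim\bar{\mathcal N}+\dim\bar{\mathcal T}=d_{\epsilon_j}(x_j)$, a contradiction. □

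## 3 Unconstrained eigenvalue problem

From now on $\epsilon\in(0,1]$ is fixed.

### 3.1 *Tangent programs*

For a point $x$ and an accuracy $\eta\in\{1,\frac12,\frac14,\dots\}$, we build a finite list of trial steps, which includes $h=0$. The *admissible radii* are $\delta=1,\frac12,\dots,\eta$. To *solve* a program means to find a feasible point whose value is within $\eta$ of the optimum.

**First-order steps.** For each admissible radius, solve the convex program

$$(T_1)\qquad\min_{|h|\le\delta}\lambda_1(\Lambda+\mathcal Dh)$$

and add the solution to the list.

**Second-order steps.** Compute $\operatorname{dist}(0,\delta_\epsilon f(x))$ with error at most $\epsilon/4$. If the result exceeds $3\epsilon/4$, no second-order steps are generated. Otherwise $\mathcal Y\neq\emptyset$, and we enumerate candidate slack matrices $S$ as follows.

1. Take an $\eta$-net of the unit ball of $\mathcal N$ and project its points onto $\mathcal C$. Keep the projections $\hat Y$ that lie in $\mathcal Y$.
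2. For each such $\hat Y$, let $S$ run through an $\eta$-net of $\{S\in\mathcal T(\hat Y):0\preceq S\preceq2I\}$.

For each $S$, introduce the variable $z=(h,K,s)$. Here $s\in\mathbb R$, and $K$ is an $r\times r$ matrix with the block pattern of $\mathbb S_x$, not necessarily symmetric. Define

$$F(z)=M(h)+(I+K)S(I+K)^\top-sI.$$

Write $F=F_1+F_2$, where $F_1$ is affine and $F_2(z)=\mathcal H(h)+KSK^\top$.

Let $P$ be the orthogonal projector of $\mathbb S_x$ onto $\mathcal N$, and put $\mathcal R=\mathcal D^\star(\mathcal D\mathcal D^\star)^\dagger(I-P)$. Then $\mathcal D\mathcal R=I-P$, and $\mathcal R$ has norm at most $1/\epsilon$. Identifying $h$ with $(h,0,0)$, we obtain

$$F_1(z-\mathcal RE)=F_1(z)-(I-P)E\qquad(E\in\mathbb S_x).\tag{6}$$

For each $S$ and each admissible radius, solve

$$(T_2)\qquad\begin{array}{ll}\text{minimize}&v(z)=s+|PF(z)|\\ \text{subject to}&(I-P)F_1(z)=0,\quad|z|\le\delta.\end{array}$$

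If the program is feasible, add the corrected step $h-\mathcal RF_2(z)$ to the list. The equality constraints of $(T_2)$ are linear, and its objective involves only $\dim\mathcal N$ nonlinear quadratic functions.

The progress offered by the list is

$$\theta(x,\eta)=\max\{f(x)-f(x+h)-|h|^3:h\text{ a trial step}\}\ge0.$$

### 3.2 *Quantifying descent*

The first lemma shows that an approximate multiplier determines an exact slack matrix up to a small congruence and an element of $\mathcal T(\hat Y)$.

**LEMMA 3.1** *Let $Y^*,\hat Y\in\mathcal C$ with $|\hat Y-Y^*|\le\epsilon/2$. Let $S^*\in\mathbb S_x$ satisfy $S^*\succeq0$ and $S^*Y^*=0$. Then*

$$S^*=(I+K)S^\sharp(I+K)^\top$$

*for some $S^\sharp\in\mathcal T(\hat Y)$ with $0\preceq S^\sharp\preceq\|S^*\|I$ and some block diagonal $K$ with $|K|\le2|\hat Y-Y^*|/\epsilon$.*

*Proof* Let $U$ and $U_+$ contain the orthonormal eigenvectors of $\hat Y$ with eigenvalues $\le\epsilon$ and $>\epsilon$, respectively. Then $G=U_+^\top Y^*U_+\succeq\frac\epsilon2I$. Put

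$$J=U^\top Y^*U_+G^{-1}=U^\top(Y^*-\hat Y)U_+G^{-1},$$

so that $|J|\le2|\hat Y-Y^*|/\epsilon$.

From $Y^*U_+G^{-1}=U_++UJ$ and $S^*Y^*=0$ we get $S^*U_+=-S^*UJ$. Hence $S^*=S^*UV^\top$ with $V=U-U_+J^\top$. By symmetry $S^*=VU^\top S^*$, and therefore $S^*=V(U^\top S^*U)V^\top$.

Take $S^\sharp=UU^\top S^*UU^\top$ and $K=-U_+J^\top U^\top$, for which $(I+K)U=V$. All these constructions respect the blocks. □

The next lemma shows that $(T_2)$ is accurate to third order in both directions.

**LEMMA 3.2** *Let $0\preceq S\preceq2I$.*

*1) If $z$ is feasible for $(T_2)$ with $\delta\le1$, then $h'=h-\mathcal RF_2(z)$ satisfies*

$$f(x+h')-f(x)+|h'|^3\le v(z)+O_\kappa(\delta^3).$$

*2) Let $\eta\le\beta\le1$. Suppose $z^*=(h^*,K^*,s^*)$ satisfies $z^*=O_\kappa(\beta)$ and $F(z^*)=O_\kappa(\eta)$. Then there is $z=O_\kappa(\beta)$ with*

$$(I-P)F_1(z)=0,\qquad v(z)\le s^*+O_\kappa(\eta+\beta^3).$$

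*Proof* Since $F_2$ is a homogeneous quadratic map with norm $O_\kappa(1)$,

$$F_2(z)-F_2(z')=O_\kappa\big((|z|+|z'|)\,|z-z'|\big).\tag{7}$$

1) Put $z'=z-\mathcal RF_2(z)$, so that $z'-z=O_\kappa(\delta^2)$. By (6), (7) and $F_1(z)=PF_1(z)$,

$$F(z')=F_1(z)+PF_2(z)+F_2(z')-F_2(z)=PF(z)+O_\kappa(\delta^3).$$

As $S\succeq0$, we have $M(h')\preceq sI+F(z')$. Thus $\lambda_1(M(h'))\le v(z)+O_\kappa(\delta^3)$. Lemma 2.1 and $h'=O_\kappa(\delta)$ give the claim.

2) Put $z=z^*-\mathcal RF_1(z^*)$. Since $F_1(z^*)=F(z^*)-F_2(z^*)$, we have $z-z^*=O_\kappa(\eta+\beta^2)$. By (6), $F_1(z)=PF_1(z^*)$, so the linear constraints hold. Moreover,

$$PF(z)=PF(z^*)+P\big(F_2(z)-F_2(z^*)\big)=O_\kappa(\eta+\beta^3).$$

The $s$-components of $z$ and $z^*$ agree, which proves the claim. □

We can now compare the finite list with all possible steps.

**PROPOSITION 3.3** *There is an absolute constant $p$ such that, under (4) and with $\sigma=\kappa^p$,*

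$$\min\{1,\chi_\sigma(x)\}\le\sigma\big(\theta(x,\eta)+\eta\big).\tag{8}$$

*Proof* Put $b=\kappa+\kappa^3$, so that $\|\mathcal H(h)\|\le b|h|^2$. Let $\rho_0\le\frac12$ be a power of two, and put $\sigma_0=4b/\rho_0$. The constants $O_\kappa$ below do not depend on $\rho_0$. We impose finitely many smallness conditions on $\rho_0$, each of the form $O_\kappa(\rho_0)\le1$. They can all be met with $1/\rho_0\le\kappa^{O(1)}$.

If $\eta>\rho_0$, then (8) holds for $\sigma\ge1/\rho_0$. Assume therefore that $\eta\le\rho_0$.

Let $h^*$ minimize $\lambda_1(M(h))+\sigma_0|h|^3$. Write $-\mu\le0$ for the minimum value, and put $\rho=|h^*|$ and $s^*=\lambda_1(M(h^*))$. By Lemma 2.1,

$$\chi_\sigma(x)\le\mu\qquad\text{once }\sigma\ge\sigma_0+\kappa^{O(1)}.\tag{9}$$

*Case 1: $\rho>\rho_0$.* Here $s^*\le-\sigma_0\rho^3\le-4b\rho^2$, so $\lambda_1(\Lambda+\mathcal Dh^*)\le-3b\rho^2$. The objective of $(T_1)$ is convex and vanishes at $0$. Its value at $\rho_0h^*/\rho$ is therefore at most $-3b\rho_0^2$. By Lemma 2.1, the first-order step $h$ for the radius $\rho_0$ satisfies

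$$f(x+h)-f(x)+|h|^3\le-2b\rho_0^2+\eta+O_\kappa(\rho_0^3)\le-\rho_0^2+\eta$$

for small $\rho_0$. Hence (8) holds for $\sigma\ge\rho_0^{-2}$.

*Case 2: $\rho\le\rho_0$.* Put $S^*=s^*I-M(h^*)\succeq0$. Optimality of $h^*$ gives $Y^*\in\mathcal C$ with

$$S^*Y^*=0,\qquad\mathcal D^\star Y^*+\mathcal H'(h^*)^\star Y^*+3\sigma_0\rho h^*=0.$$

Since $\sigma_0\rho\le4b$, it follows that

$$|\mathcal D^\star Y^*|\le2b\rho+3\sigma_0\rho^2\le14b\rho.\tag{10}$$

This bound does not involve $\sigma_0$. For small $\rho_0$ it is at most $\epsilon/2$, so second-order steps are generated.

Put $\beta=\rho+\eta\le2\rho_0$. By (10), $|Y^*-PY^*|\le14b\rho/\epsilon$, and $|PY^*|\le1$. Some point of the first net is therefore within $O_\kappa(\beta)$ of $Y^*$. Projection onto $\mathcal C$ is nonexpansive, so its projection satisfies $\hat Y-Y^*=O_\kappa(\beta)$. For small $\rho_0$ we obtain $|\hat Y-Y^*|\le\epsilon/2$ and $\hat Y\in\mathcal Y$.

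Also $s^*=O_\kappa(\rho)$, and $\|S^*\|\le\epsilon+O_\kappa(\rho)\le2$ for small $\rho_0$. Let $S^\sharp$ and $K^*=O_\kappa(\beta)$ be given by Lemma 3.1. Choose $S$ in the second net with $|S-S^\sharp|\le\eta$. For this $S$, the point $z^*=(h^*,K^*,s^*)=O_\kappa(\beta)$ satisfies

$$F(z^*)=(I+K^*)(S-S^\sharp)(I+K^*)^\top=O_\kappa(\eta).$$

Let $z$ be given by part 2) of Lemma 3.2. For small $\rho_0$ there is an admissible radius $\delta$ with $|z|\le\delta=O_\kappa(\beta)$. The corresponding program $(T_2)$ is feasible, with value at most $s^*+O_\kappa(\eta+\beta^3)$. By part 1), its trial step $h$ satisfies

$$f(x+h)-f(x)+|h|^3\le s^*+C(\rho^3+\eta),$$

where $C\le\kappa^{O(1)}$ is independent of $\rho_0$.

Finally, take $\rho_0$ so small that $\sigma_0\ge C$. The right side is then at most $-\mu+C\eta$. Thus $\mu\le\theta(x,\eta)+C\eta$, and (9) gives (8). □

### 3.3 *Convergence and complexity*

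The algorithm starts from $x_1$ with $\eta_1=1$.

> **Second-order $\epsilon$-enlarged descent for (2)**
>
> 1. Form the trial steps at $(x_k,\eta_k)$. Let $h_k$ attain $\theta_k=\theta(x_k,\eta_k)$.
> 2. If $\theta_k\ge\eta_k$, make a *serious step*: $x_{k+1}=x_k+h_k$ and $\eta_{k+1}=\eta_k$.
> 3. Otherwise make a *null step*: $x_{k+1}=x_k$ and $\eta_{k+1}=\eta_k/2$.
> 4. Increase $k$ and return to step 1.

**THEOREM 3.4** *Suppose $\Omega=\{x:f(x)\le f(x_1)\}$ is compact. Let $\kappa$ satisfy (4) on $\Omega$, and let $d\ge1$ bound $d_\epsilon$ on $\Omega$. Put $\Delta=f(x_1)-\min f$ and $\sigma=\kappa^p$, with $p$ from Proposition 3.3.*

*(i) We have $\sum_k|x_{k+1}-x_k|<\infty$, and the limit $x^*$ satisfies*

$$f(x^*+h)\ge f(x^*)-\sigma|h|^3\qquad\text{for all }h\in\mathbb R^n.$$

*In particular, $x^*$ is critical and satisfies (5).*

*(ii) Let $0<\zeta<1$. The first null step with $\eta_k\le\zeta/(2\sigma)$ occurs within $O((1+\Delta)\sigma/\zeta)$ iterations, and at that step*

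$$f(x_k+h)\ge f(x_k)-\zeta-\sigma|h|^3\qquad\text{for all }h\in\mathbb R^n.$$

*(iii) The total number of operations up to that step is at most*

$$(1+\Delta)\,m^{O(1)}\,(n\kappa/\zeta)^{O(d)}.$$

*For sufficiently small $\epsilon$, one may take for $d$ the largest value of $d_0$ at a critical point in $\Omega$.*

*Proof* The last assertion is Lemma 2.3. A serious step satisfies

$$f(x_k)-f(x_{k+1})=\theta_k+|h_k|^3\ge\eta_k+|h_k|^3.\tag{11}$$

So the iterates stay in $\Omega$, and each value of $\eta$ is used only finitely often.

(ii) At the indicated null step, (8) gives $\min\{1,\chi_\sigma(x_k)\}\le2\sigma\eta_k\le\zeta<1$. Up to that step, every accuracy exceeds $\zeta/(4\sigma)$. Hence there are at most $4\sigma\Delta/\zeta$ serious steps and $1+\log_2(4\sigma/\zeta)$ null steps.

(i) We have $\eta_k\to0$. Also $\theta_k\to0$, by (11) at serious steps and by $\theta_k<\eta_k$ at null steps. Thus $\chi_\sigma(x_k)\to0$ by (8). Let $x^*$ be an accumulation point. Continuity gives $\chi_\sigma(x^*)=0$, and Proposition 2.2 applies.

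To prove finite length we adapt the Łojasiewicz argument of [2], applying it at an auxiliary point as in [9]. The function $f$ is continuous, semialgebraic and Clarke regular. By [4, Theorem 3.1], there are $\alpha\in[0,1)$ and $C_0$ such that

$$|f(y)-f(x^*)|^\alpha\le C_0\operatorname{dist}(0,\partial f(y))\qquad\text{for }y\text{ near }x^*.$$

We may assume $\alpha\ge2/3$.

Put $e_k=f(x_k)-f(x^*)\downarrow0$ and $\chi=\chi_\sigma(x_k)$. Let $y=x_k+u$, where $u$ minimizes $f(x_k+u)+2\sigma|u|^3$. Then

$$2\sigma|u|^3\le f(x_k)-f(y)\le\chi+\sigma|u|^3.$$

Consequently,

$$\sigma|u|^3\le\chi,\qquad f(x_k)-f(y)\le2\chi,\qquad\operatorname{dist}(0,\partial f(y))\le6\sigma|u|^2\le6\sigma^{1/3}\chi^{2/3}.$$

Suppose $k$ is a large serious index and $x_k$ lies in a small fixed ball around $x^*$. By (8) and (11), $\chi\le2\sigma(e_k-e_{k+1})$. With $C_1$ independent of $k$, we obtain

$$e_k^\alpha\le(2\chi)^\alpha+|f(y)-f(x^*)|^\alpha\le C_1(e_k-e_{k+1})^{2/3}.$$

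Using (11) and the concavity of $t^{1-\alpha}$,

$$|x_{k+1}-x_k|\le(e_k-e_{k+1})^{1/3}\le C_1\frac{e_k-e_{k+1}}{e_k^\alpha}\le\frac{C_1}{1-\alpha}\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big).$$

The inequality between the outer terms also holds at null steps.

Choose a large $k_0$ for which $|x_{k_0}-x^*|+\frac{C_1}{1-\alpha}e_{k_0}^{1-\alpha}$ is less than the radius of the ball. By induction and telescoping, all later iterates remain in the ball, and the sequence has finite length. It therefore converges to $x^*$.

(iii) This follows from (ii) and Lemma 3.5 below, since $1/\eta_k\le4\sigma/\zeta$. □

### 3.4 *Solving the tangent programs*

We use the following result of Grigoriev and Pasechnik [11, Theorem 1.2]. Let $q:\mathbb R^N\to\mathbb R^\ell$ have components of degree at most two, and let $\pi$ be a polynomial of degree at most $D$ in $\ell$ variables. Then $(DN)^{O(\ell)}$ operations suffice to compute a finite set meeting every connected component of $\{w:\pi(q(w))=0\}$. Its points are given by real univariate representations of degree $(DN)^{O(\ell)}$.

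**LEMMA 3.5** *If (4) holds, $d\ge1$ and $d_\epsilon(x)\le d$, then one iteration at $(x,\eta)$ costs $m^{O(1)}(n\kappa/\eta)^{O(d)}$ operations.*

*Proof* Forming the model, or evaluating $f$ at a trial point, costs $(nm)^{O(1)}$. Program $(T_1)$ and the distance test minimize convex functions with Lipschitz constant $O_\kappa(1)$ over a ball or over $\mathcal C$. For these, $(\kappa/\eta)^{O(1)}$ projected subgradient steps suffice.

If second-order steps are generated, then $\mathcal Y\ne\emptyset$. Hence $\dim\mathcal N+\dim\mathcal T(\hat Y)\le d$ for every retained $\hat Y$. Projecting cubic lattices onto the two sets gives the required nets, with $(\kappa/\eta)^{O(d)}$ matrices $S$ in total.

In $(T_2)$, eliminate the linear equations. This leaves at most $n+r^2+1$ variables. Let $q_1,\dots,q_\nu$ be the coordinates of $PF(z)$ in an orthonormal basis of $\mathcal N$, where $\nu\le d$. A feasible point with $v(z)\le\tau$ exists if and only if

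$$\big(|z|^2+t_1^2-\delta^2\big)^2+\big(s+t_2^2-\tau\big)^2+\big(q_1^2+\dots+q_\nu^2+t_3^2-t_2^4\big)^2=0$$

has a real solution, with three additional variables $t_1,t_2,t_3$.

The left side is a polynomial of degree $8$ in the $\nu+5$ functions $|z|^2,s,q_1,\dots,q_\nu,t_1,t_2,t_3$. Each of these has degree at most two. So [11] finds a solution, or shows that none exists, in $(n\kappa)^{O(d)}$ operations. Since $v=O_\kappa(1)$ on the feasible set, $O(\log(\kappa/\eta))$ bisection steps in $\tau$ solve $(T_2)$. □

## 4 Constrained eigenvalue program

For (3) we use the progress function of [24],

$$\phi_k(x)=\max\{c^\top(x-x_k),f(x)\}=\lambda_1\begin{bmatrix}c^\top(x-x_k)&0\\0&\mathcal B(x)\end{bmatrix}.$$

At iteration $k$, apply steps 1–3 of the algorithm with $\phi_k$ in place of $f$. Lemma 3.5 bounds the cost of the iteration in terms of the degeneracy of the augmented operator.

**THEOREM 4.1** *Suppose the iterates are bounded. Let $\kappa$ satisfy (4) for the augmented operators at all iterates, and put $\sigma=\kappa^p$. Then every accumulation point $x^*$ satisfies*

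$$\max\{c^\top h,f(x^*+h)\}\ge\max\{0,f(x^*)\}-\sigma|h|^3\qquad\text{for all }h.\tag{12}$$

*Moreover:*

*(i) If $f(x^*)>0$, then $f(x^*+h)\ge f(x^*)-\sigma|h|^3$ for all small $h$.*

*(ii) Suppose $f(x^*)<0$, or $f(x^*)=0$ and $0\notin\partial f(x^*)$. Then there is $\sigma'$ such that $c^\top x\ge c^\top x^*-\sigma'|x-x^*|^3$ for all feasible $x$ near $x^*$.*

*Proof* We have $\phi_k(x_k)=\max\{0,f(x_k)\}$. A serious step from an infeasible point reduces $f$ by at least $\theta_k$. A serious step from a feasible point preserves feasibility and reduces $c^\top x$ by at least $\theta_k$. By boundedness, the sum of $\theta_k$ over serious steps is finite. Hence $\eta_k\to0$ and $\theta_k\to0$. Applying (8) to $\phi_k$ and passing to the limit for each fixed $h$ gives (12).

In case (i), $c^\top h$ is below the right side of (12) for small $h$. The claim follows.

In case (ii), there are a unit vector $u$ and $a>0$ such that $f(x+tu)\le-at$ for all feasible $x$ near $x^*$ and all small $t\ge0$. This follows from continuity if $f(x^*)<0$, and from a negative Clarke directional derivative otherwise.

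For feasible $x=x^*+h$ with small $h\ne0$, put $h'=h+9\sigma|h|^3u/a$. Then $|h'|\le2|h|$ and

$$f(x^*+h')\le-9\sigma|h|^3<-\sigma|h'|^3.$$

Now (12) forces $c^\top h'\ge-8\sigma|h|^3$. The claim holds with $\sigma'=8\sigma+9\sigma|c|/a$. □

## 5 Hard examples

Fix $d$, $\sigma\ge1$ and $a\ge3$. The input of problem $\Pi(d,\sigma,a)$ is a rational *bilinear* operator and a rational $\zeta\in(0,1)$, of total length $L$. It is promised that:

- $\Omega=\{x:f(x)\le f(0)\}$ lies in the unit ball;
- for $\epsilon=\frac12$, we have $d_\epsilon\le d$ on $\Omega$, and (4) holds on $\Omega$ with $\kappa=d$.

The task is to find $x\in\Omega$ such that

$$f(x+h)\ge f(x)-\zeta-\sigma|h|^a\qquad\text{for all }h.$$

For $a=3$ and $\sigma=d^p$, Theorem 3.4 solves this in $O_d((L/\zeta)^{O(d)})$ real-number operations. The following bounds concern deterministic Turing machines. The exponential time hypothesis (ETH) asserts that, for some $s>0$, 3-SAT in $N$ variables cannot be decided in time $O(2^{sN})$.

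**THEOREM 5.1** *(i) Assume ETH. There is $c_0>0$ such that, for all sufficiently large $d$ and every $\sigma\ge1$, problem $\Pi(d,\sigma,3)$ cannot be solved in time $O((L/\zeta)^{c_0d})$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, problem $\Pi(30,\sigma,a)$ cannot be solved in time polynomial in $L/\zeta$ for any $a>3$ and $\sigma\ge1$.*

In both reductions, a negative instance has $\Omega=\{0\}$, while in a positive instance $0$ is not an acceptable answer. Thus it suffices to check whether the output is zero.

### 5.1 *A bilinear encoding*

Let $\mathcal A(w)$ be a symmetric $\ell\times\ell$ matrix and $\mathcal G(w)$ a matrix with $\ell$ columns. Assume that both are rational polynomial maps of degree at most two which vanish at $0$. Assume also that their homogeneous parts satisfy $\|\mathcal A_i(w)\|,\|\mathcal G_i(w)\|\le|w|^i/8$ for $i=1,2$. Put

$$\Phi(w)=\lambda_1\big(\mathcal A(w)+\mathcal G(w)^\top\mathcal G(w)\big).$$

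**LEMMA 5.2** *In polynomial time one can construct a bilinear operator, in twice as many variables, with $f(0)=0$ and the following properties.*

*1) The promises hold for every $d\ge(\ell+1)(\ell+2)$.*

*2) If $\Phi(w)>0$ for all $w\neq0$, then $\Omega=\{0\}$.*

*3) If $|w|\le\frac14$ and $\Phi(w)<0$, then $f(w,w)\le\Phi(w)/2$.*

*Proof* For $\xi=(u,v)$, put $w=(u+v)/2$ and $e=(u-v)/2$. Define $\tilde{\mathcal A}=\mathcal A(w)-\mathcal A_2(e)$ and $\tilde{\mathcal G}=\mathcal G(w)-\mathcal G_2(e)$. Their quadratic terms contain only products $u_iv_j$. Set

$$\mathcal B(\xi)=\begin{bmatrix}\tilde{\mathcal A}&\tilde{\mathcal G}^\top&I_\ell\otimes e^\top\\ \tilde{\mathcal G}&-I&0\\ I_\ell\otimes e&0&-I\end{bmatrix}\oplus\begin{bmatrix}-1&\xi^\top\\ \xi&-I\end{bmatrix}.$$

Then $f(0)=0$. By Schur complements, $f(\xi)\le0$ if and only if

$$|\xi|\le1\quad\text{and}\quad\tilde{\mathcal A}+\tilde{\mathcal G}^\top\tilde{\mathcal G}+|e|^2I\preceq0.\tag{13}$$

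1) On the unit ball, $f\ge-\|\tilde{\mathcal A}\|\ge-\frac14$. The matrix $\mathcal B(\xi)$ has a principal submatrix $-I$ of order $m-\ell-1$, so interlacing gives $\lambda_{\ell+2}\le-1$. Hence $r_{1/2}\le\ell+1$ and $d_{1/2}\le(\ell+1)(\ell+2)$. The two norm bounds in (4) hold with constant $2$.

2) On the unit ball, $\|\mathcal G(w)\|\le\frac14$. Therefore $\tilde{\mathcal G}^\top\tilde{\mathcal G}\succeq\mathcal G(w)^\top\mathcal G(w)-\frac1{16}|e|^2I$, and also $\tilde{\mathcal A}\succeq\mathcal A(w)-\frac18|e|^2I$. So (13) implies $\Phi(w)+\frac12|e|^2\le0$, which forces $w=e=0$.

3) Here $e=0$ and $\tau=-\Phi(w)\le\frac14$. Since $\|\mathcal G(w)\|\le\frac14$,

$$\mathcal A(w)+\tfrac\tau2I+(1-\tfrac\tau2)^{-1}\mathcal G(w)^\top\mathcal G(w)\preceq0.$$

Thus the first block has maximum eigenvalue at most $-\tau/2$. The second has maximum eigenvalue $|\xi|-1\le-\frac12$. □

### 5.2 *Dependence on the degeneracy*

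*Proof of Theorem 5.1(i)* Consider systems of at most $N$ equations in $N$ binary variables, each requiring a sum of at most three variables to equal $1$. By sparsification [12] and the linear-size reduction to exact satisfiability [22], ETH excludes time $O(2^{sN})$ for these systems, for some $s>0$.

We split the instance in the manner of [21]. Let $k=\lfloor d/56\rfloor$ and $J=2^{\lceil N/k\rceil}$. Throughout, $N$ is large in terms of $k$ and $\sigma$.

Divide the equations into $k$ groups of at most $\lceil N/k\rceil$. Combine each group into one equation by using its members as digits in base $4$; no carries occur. Divide the variables likewise into $k$ groups, and list the $J$ assignments of each, padding if necessary. We obtain vectors $g_{ji},g\in\mathbb Z^k$ with entries in $[0,J^2]$. The system is solvable exactly when $\sum_{j=1}^kg_{j,i_j}=g$ for some $i_1,\dots,i_k\in\{1,\dots,J\}$.

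In the variables $w=(u,(s_j),(v_{ji}))$, consider the $3k$ quadratic forms

$$\sum_iv_{ji}^2-u^2,\qquad\sum_i i\,v_{ji}^2-s_ju,\qquad\sum_ii^2v_{ji}^2-s_j^2\qquad(1\le j\le k),\tag{14}$$

together with the $k$ coordinates of $\sum_{j,i}g_{ji}v_{ji}^2-gu^2$. A solution of the system gives a nonzero common zero, with $u=1$, $s_j=i_j$, $v_{j,i_j}=1$ and all other $v_{ji}=0$.

Conversely, suppose all $4k$ forms have modulus at most $J^{-10}$ at a unit vector. The first and third forms in (14) give

$$1\le\big(1+k(J^2+2)\big)(u^2+J^{-10}),$$

so $u^2\ge J^{-3}$. Rescale to $u=1$. All forms then have modulus at most $J^{-7}$, and $|s_j|\le2J$. Combining the forms in (14) with coefficients $s_j^2$, $-2s_j$, $1$ yields

$$\sum_i(i-s_j)^2v_{ji}^2\le9J^{-5}.$$

Let $i_j$ be an index nearest to $s_j$. Then $\sum_{i\ne i_j}v_{ji}^2\le36J^{-5}$ and $|v_{j,i_j}^2-1|\le37J^{-5}$. Each coordinate of the integer vector $\sum_jg_{j,i_j}-g$ therefore has modulus at most $J^{-7}+73kJ^{-3}<1$. So the system is solvable.

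Arrange the forms as entries of a square matrix $C(w)$ of order $\lceil2\sqrt k\rceil$, with zeros elsewhere. Apply Lemma 5.2 with $\mathcal G=0$ and

$$\mathcal A(w)=J^{-3}\left(\begin{bmatrix}0&C(w)\\C(w)^\top&0\end{bmatrix}-\tfrac12J^{-10}|w|^2I\right).$$

The norm conditions hold for large $J$, and $(\ell+1)(\ell+2)\le56k\le d$.

If the system is unsolvable, then $\Phi>0$ away from $0$, so $\Omega=\{0\}$. If it is solvable, take a common zero $w$ of norm $J^{-14}$. For $\xi=(w,w)$,

$$f(\xi)+\sigma|\xi|^3\le-\tfrac14J^{-41}+3\sigma J^{-42}<-J^{-42}.$$

Thus $0$ is not acceptable for $\zeta=J^{-42}$.

Both $L/\zeta$ and the construction time are $O_k(J^{O(1)})$, with an absolute exponent. An algorithm as in (i) would therefore decide the system in time $O_d(2^{O(c_0+1/k)N})$. For small $c_0$ and large $d$, this contradicts ETH. □

### 5.3 *The order of the minorant*

*Proof of Theorem 5.1(ii)* We use Nesterov's encoding of cliques by cubic forms [15]. For a graph with $N$ vertices, edge set $E$ and clique number $\omega$, put $q(x)=(x_ix_j)_{ij\in E}$. The Motzkin–Straus theorem [14] states that

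$$\max_{|x|=1}|q(x)|=\mu_\omega,\qquad\mu_j:=\sqrt{(1-1/j)/2}.$$

To decide whether $\omega\ge k$, where $2\le k\le N$, put $\gamma=1/(6N^2)$. Since $\mu_k-\mu_{k-1}\ge2\gamma$, we can choose a rational $\vartheta$ of polynomial length with $\mu_{k-1}<\vartheta\le\mu_k-\gamma$.

For $w=(x,y,s)\in\mathbb R^N\times\mathbb R^E\times\mathbb R$, let

$$\mathcal A(w)=\tfrac1{64}\operatorname{diag}\big(|x|^2-s^2,\ |y|^2-s^2,\ -s,\ -|y|^2-s^2\big).$$

Let $\mathcal G(w)$ have three zero columns, followed by the column $\frac18(y+q(x),\,s+\vartheta s^2)$. Lemma 5.2 applies with $\ell=4$ and $d=30$, and

$$64\,\Phi(w)=\max\big\{|x|^2-s^2,\ |y|^2-s^2,\ -s,\ 2y^\top q(x)+2\vartheta s^3+|q(x)|^2+\vartheta^2s^4\big\}.$$

Suppose $\omega<k$ and $\Phi(w)\le0$. Then $|x|,|y|\le s$, so the last entry is at least $2(\vartheta-\mu_\omega)s^3$. This forces $s=0$ and $w=0$. Hence $\Omega=\{0\}$.

Suppose $\omega\ge k$. Take a unit vector $\bar x$ with $|q(\bar x)|=\mu_\omega$, and put

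$$t=(1-\gamma/2)^{1/3},\qquad x=ts\bar x,\qquad y=-ts\,q(\bar x)/\mu_\omega.$$

The first two entries are at most $-\gamma s^2/3$, and the last is at most $-\gamma s^3+s^4$. For $0<s\le\gamma/2$ we get $\Phi(w)\le-\gamma s^3/192$. Thus $\xi=(w,w)$ satisfies $f(\xi)\le-\gamma s^3/384$ and $|\xi|\le3s$.

Because $a>3$, there is an integer $j$, depending only on $a$ and $\sigma$, such that $s=N^{-j}$ satisfies $s\le\gamma/2$ and $3^a\sigma s^{a-3}\le\gamma/768$. Then $0$ is not acceptable for $\zeta=\gamma s^3/1000$. As $L/\zeta$ is polynomial in $N$, a polynomial algorithm would solve the clique problem. □

## 6 Conclusion

On a compact level set, descent based on the leading eigenvectors can be made to converge to a single point satisfying the full second-order condition. The exponent in its operation count depends only on the degeneracy, while multiplicity and conditioning enter the base. Subject to ETH and $\mathrm P\ne\mathrm{NP}$, and apart from the difference between the two models of computation, neither the linear dependence of this exponent on $d$ nor the cubic order of the minorant can be improved.

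These are complexity results. The enumeration and the algebraic solver are expensive, and we make no claim about numerical performance.
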